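# Sharp convergence rates for synchronized step multilevel Markov chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SYNCE coupling of Muchandimath and Gorodetsky drives two random walk Metropolis chains, with targets $\pi_1,\pi_2$ on $\mathbb R^d$, by the same random numbers. Their main theorem asserts that the joint chain has a unique invariant measure and converges geometrically, at a rate set by marginal quantities alone. We show that these assertions fail as stated and replace them by sharp ones. Let $\varepsilon$ be the total variation distance from $\pi_1$ to the nearest translate of $\pi_2$. For positive continuous targets, with no tail condition, the joint chain converges to a single limit if and only if $\varepsilon>0$. It is geometrically ergodic if and only if both marginal chains also are, and the optimal rate $\rho_*$ then satisfies $c\varepsilon\le 1-\rho_*\le 8\varepsilon$. We classify the invariant measures when $\varepsilon=0$. For $d\ge2$, we prove that the best convergence bound uniform in $\varepsilon$ has order $n^{1-d}$, and that the level variances do not decay.

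**Keywords:** Markov chain Monte Carlo, multilevel Monte Carlo, coupling, common random numbers, geometric ergodicity

## 1. Introduction

Multilevel Markov chain Monte Carlo (ML-MCMC) writes a posterior expectation as a coarse expectation plus corrections between successive model fidelities. Each correction is estimated from two coupled chains. The method is efficient when the joint chain converges quickly and its two components stay close.

Dodwell et al. [2] couple the chains through coarse posterior proposals. Madrigal-Cianci et al. [3] use a shared independence proposal, and Madrigal Cianci [4] uses maximally coupled proposals. Following Pinto and Neal [5], Muchandimath and Gorodetsky [1] introduced SYNCE, in which the chains share their increments and acceptance variables. It has since been combined with transport maps [6]. Theorem 4.1 of [1] states that, for super-exponentially light targets, SYNCE has a unique invariant measure and a geometric rate depending only on marginal constants.

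Other work indicates that common random numbers are delicate. Jasra et al. [7] prove multilevel variance decay for such couplings under a contraction hypothesis, and leave their benefit for chains with rejection unsettled. For two identical Gaussian targets, Papp and Sherlock [8] show that the limiting differential equation as $d\to\infty$ keeps the chains apart. The closest precedent for the mechanism studied here is due to Gorodetski and Kleptsyn [9]. They find that random double rotations synchronize on the circle but not in higher dimensions, and the integral test in Theorem 3.2 below is an analogue of theirs. In their model the difference of two orbits is itself a Markov chain on a compact space. The SYNCE difference is not Markov, the space is unbounded, and the two targets differ.

The key contributions of this paper are:

1. We give necessary and sufficient conditions for ergodicity and for geometric ergodicity of SYNCE, and determine $1-\rho_*$ up to a constant factor (Theorem 3.1).
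2. We find all invariant measures in the exceptional case (Theorem 3.2).
3. For $d\ge2$, we prove a polynomial convergence bound with marginal constants and show that its exponent is optimal (Theorem 3.3).
4. We show that the variance decay hypothesis, left unproved in [1], fails for baseline SYNCE (Theorem 3.4).

## 2. Background

In this section, we define the kernel and list the standard results that we use.

### 2.1. The SYNCE kernel

Write $\pi_1,\pi_2$ for the densities at two successive levels. Let $q$ be the density of $\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite. Given independent $\eta_n\sim q$ and $U_n\sim\mathcal U(0,1)$, set $\alpha_j(x,\eta)=1\wedge\frac{\pi_j(x+\eta)}{\pi_j(x)}$ and

$$X_n=X_{n-1}+\eta_n\mathbf 1\{U_n<\alpha_1(X_{n-1},\eta_n)\},\qquad Y_n=Y_{n-1}+\eta_n\mathbf 1\{U_n<\alpha_2(Y_{n-1},\eta_n)\}.$$

Let $P$ be the kernel of $Z_n=(X_n,Y_n)$, and let $P_1,P_2$ be the marginal kernels. We write $\|\cdot\|$ for total variation distance (at most $1$), $|E|$ for Lebesgue measure, $B_R$ for the closed ball of radius $R$ about $0$, and $B=B_1$.

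The *offset* of $z=(x,y)$ is $w=y-x$, and $W_n=Y_n-X_n$. The offset changes only at a *split*, a step at which exactly one chain accepts. Let $\tau\ge1$ be the time of the first split. A split changes the offset by $\pm\eta_n$, so

$$\mathbb P_z(\tau=1,\ W_1\in E)\le 2\|q\|_\infty|E|.\tag{1}$$

Define

$$D(w)=\|\pi_1-\pi_2(\cdot+w)\|,\qquad \varepsilon=\min_w D(w)=D(w_*),\qquad I=\int_{|w-w_*|\le1}\frac{dw}{D(w)}.$$

A minimizer $w_*$ exists because $D$ is continuous and tends to $1$ at infinity. Thus $\varepsilon=0$ exactly when the targets are translates, and then $w_*$ is unique. We also regard $D$ as a function of $z$, through its offset.

A kernel is *geometrically ergodic* if $\|P^n(z,\cdot)-\mu\|\le M(z)\rho^n$ for all $z$ and $n$, for some probability measure $\mu$, finite function $M$ and $\rho<1$. The infimum of such $\rho$ for the SYNCE kernel is denoted by $\rho_*$.

### 2.2. Standard results

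- **(F1)** For a positive continuous target, $\|P_j^n(x,\cdot)-\pi_j\|\to0$ for every $x$ [10]. Hence every invariant probability measure of $P$ has marginals $\pi_1,\pi_2$.
- **(F2)** If such a reversible kernel is geometrically ergodic, its norm on mean-zero functions in $L^2(\pi_j)$ is less than $1$ [11, 12].
- **(F3)** An irreducible chain has at most one invariant probability measure. It has one if some nonempty small set $A$ satisfies $\sup_{z\in A}\mathbb E_z\sigma^+<\infty$, where $\sigma^+=\inf\{n\ge1:Z_n\in A\}$ [13, Chapter 10].
- **(F4)** If $\mu$ is an invariant probability measure and $\mathbb P_\mu(\sigma^+<\infty)=1$, then $\mu(f)=\int_A\mu(dz)\,\mathbb E_z\sum_{n<\sigma^+}f(Z_n)$ for $f\ge0$ (Kac's formula [14, Section 3.6]).

## 3. Theoretical analysis

In this section, we state the assumptions, collect the marginal estimates, and prove the main results from the lemmas in Appendix A.

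### 3.1. Assumptions and marginal kernels

**Assumption 3.1.** For $j=1,2$:

- **(H1)** The density $\pi_j$ is positive and continuous. We fix a function $\Lambda$ with $|\log\pi_j|\le\Lambda(R)$ on $B_R$.
- **(H2)** The norm of $P_j$ on mean-zero functions in $L^2(\pi_j)$ is at most $1-\gamma$, where $\gamma\in(0,1)$.

Condition (H1) is always in force. Under (H2), the positive constants $c,C$ depend only on $d,\Sigma,\gamma,\Lambda$ and may change from line to line. In particular, they do not depend on $\varepsilon$. Translating one target only translates that component of the chain, so the two targets may be centered separately before $\Lambda$ is chosen.

**Lemma 3.1.** Assume (H2). There are functions $V_j\ge1$, equal to $1$ on $B$, and constants $\lambda<1$ and $b\ge2$, such that

$$ce^{c|x|}\le V_j(x)\le C(1+\pi_j(x)^{-1/2}),\qquad \sum_{n\ge0}\|P_j^n(x,\cdot)-\pi_j\|\le C(1+\pi_j(x)^{-1/2}).$$

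Moreover, $\pi_j(V_j)\le b/2$, and $V(z)=V_1(x)+V_2(y)$ satisfies

$$PV\le\lambda V+(1-\lambda)b,\qquad P^nV\le\lambda^nV+b.\tag{2}$$

**Proof.** Applying (H2) to indicator functions gives

$$\int_E\pi_j(dx)P_j(x,E^c)\ge\gamma\,\pi_j(E)\pi_j(E^c).\tag{3}$$

The rejection probability is continuous in $x$, so shrinking $E$ to a point shows that it is at most $1-\gamma$. The accepted part of $P_j(x,\cdot)$ has a density with respect to $\pi_j$. Since $\alpha_j(x,\eta)^2\le\pi_j(x+\eta)/\pi_j(x)$, the $L^2(\pi_j)$ norm of this density is at most $(\|q\|_\infty/\pi_j(x))^{1/2}$.

Put $\lambda^2=1-\gamma e^{-\Lambda(1)}|B|\ge1-\gamma$. If $f$ vanishes on $B$, then $\pi_j(f)^2\le\pi_j(B^c)\|f\|_2^2$, and so

$$|\langle f,P_jf\rangle|\le(1-\gamma)\|f\|_2^2+\gamma\,\pi_j(f)^2\le\lambda^2\|f\|_2^2.$$

Thus the self-adjoint kernel killed on $B$ has norm at most $\lambda^2$. Let $\zeta\ge0$ be the hitting time of $B$. Decomposing at the first accepted move bounds both $\|P_j^n(x,\cdot)-\pi_j\|$ and $\mathbb P_x(\zeta>n)$ by

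$$\lambda^{2n}+n\lambda^{2n-2}\big(\|q\|_\infty/\pi_j(x)\big)^{1/2}.$$

This gives both upper bounds, with $V_j(x)=\mathbb E_x\lambda^{-\zeta}$. Wald's identity gives $|x|-1\le\mathbb E|\eta_1|\,\mathbb E_x\zeta$, and Jensen's inequality then gives the lower bound.

Off $B$ we have $P_jV_j=\lambda V_j$. On $B$ we have $P_jV_j\le C$, because $P_j\pi_j^{-1/2}\le2\pi_j^{-1/2}$. Hence $P_jV_j\le\lambda V_j+(1-\lambda)b/2$ for a constant $b\ge2$, which proves (2). Finally, let $n\to\infty$ and then $M\to\infty$ in $\pi_j(V_j\wedge M)\le\pi_j((\lambda^nV_j+b/2)\wedge M)$. ∎

### 3.2. Ergodicity and the optimal rate

**Theorem 3.1 (Ergodicity of the SYNCE kernel).**

1. There is a probability measure $\mu$ with $\|P^n(z,\cdot)-\mu\|\to0$ for every $z$ if and only if $\varepsilon>0$. In that case $\mu$ is the unique invariant probability measure.
2. The kernel $P$ is geometrically ergodic if and only if $\varepsilon>0$ and both $P_1$ and $P_2$ are geometrically ergodic.
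3. If $\varepsilon>0$ and (H2) holds, then for every $z$,
$$\|P^n(z,\cdot)-\mu\|\le CV(z)e^{-c\varepsilon n}\quad(n\ge0),\qquad \liminf_{n\to\infty}\|P^n(z,\cdot)-\mu\|^{1/n}\ge1-8D(w).$$
Consequently,
$$c\,\varepsilon\le1-\rho_*\le8\,\varepsilon.$$

**Proof.** *Part 1.* If $\varepsilon=0$, no split occurs at offset $w_*$. The set $\{w=w_*\}$ is then absorbing, and by (1) so is its complement. This excludes a common limit.

Let $\varepsilon>0$. The kernel is Feller by dominated convergence, and $\{P^n(z,\cdot)\}_n$ is tight by (F1). A weak limit point of the Cesàro averages is therefore an invariant probability measure $\mu$.

Given $z$ and $t>0$, choose $R$ so that $B_R^2$ has mass at least $1-t$ under $\mu$ and under every $P^n(z,\cdot)$. By Lemma A.1, two copies of the $P^4$ chain, started from $z$ and from $\mu$, can be made to merge with a probability $a>0$ whenever both lie in $B_R^2$. The probability $u_k$ that they have not merged after $k$ steps satisfies $u_{k+1}\le u_k-a(u_k-2t)$. Hence $\limsup u_k\le2t$. Since $t$ is arbitrary and $\|P^n(z,\cdot)-\mu\|$ is nonincreasing, convergence and uniqueness follow.

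*Part 3.* Apply Lemma A.8 with $\theta=\varepsilon\wedge\theta_0\ge\theta_0\varepsilon$, initial laws $\delta_z$ and $\mu$, $s=0$ and $t=N\lfloor n/N\rfloor$. The restriction on the offsets in that lemma holds automatically. Since $\mu(V)\le b$ and $N\theta\le C$, the upper bound follows.

By (1), $\mu(W=w)=\mathbb P_\mu(W_0=w,\ \tau>4)$. Lemma A.1 gives $\mathbb P_{z'}(\tau\le4)>0$ for all $z'$, so $\mu(W=w)=0$. Therefore $\|P^n(z,\cdot)-\mu\|\ge\mathbb P_z(\tau>n)$, and Lemma A.2(a) gives the lower bound.

*Part 2.* Necessity follows from Part 1 and projection onto each component. Sufficiency follows from (F2) and Part 3. ∎

**Remark 1.** Since $D$ is continuous, discarding a Lebesgue null set of starting points does not improve the bound $1-\rho_*\le8\varepsilon$.

### 3.3. Translates, uniform rates and level variances

We assume (H2) from here to the end of this subsection. Estimate (9) in the appendix gives

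$$I\le C\quad(d\ge2),\qquad I\le C\log(2/\varepsilon)\quad(d=1).$$

If $\pi_1$ has a weak gradient with $\|\nabla\pi_1\|_{L^1}\le\Gamma$, then

$$D(w)\le\varepsilon+\tfrac12\Gamma|w-w_*|.\tag{4}$$

For such targets in dimension one, $I$ has exact order $\log(2/\varepsilon)$, and $I=\infty$ when $\varepsilon=0$.

**Theorem 3.2 (Translated targets).** Suppose $\varepsilon=0$, and let $\mu_0$ be the law of $(X,X+w_*)$ with $X\sim\pi_1$.

1. If $I=\infty$, then $\mu_0$ is the only invariant probability measure.
2. If $I<\infty$, in particular if $d\ge2$, there is exactly one invariant probability measure $\mu$ with $\mu(D>0)=1$. The invariant probability measures are the mixtures of $\mu_0$ and $\mu$.

In both cases, $\|P^n(z,\cdot)-\mu_0\|=1$ for all $n$ whenever $w\ne w_*$.

**Proof.** The set $\{w=w_*\}$ and its complement $\{D>0\}$ are both absorbing. This gives the last assertion and lets us treat the two sets separately. On the first set the chain is a copy of $P_1$, with unique invariant law $\mu_0$. On the second it is irreducible by Lemma A.1. If $I<\infty$, Lemmas A.1 and A.5 and (F3) give a unique invariant law there. If $I=\infty$, Lemma A.6 shows that there is none. ∎

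In the next two theorems, $\mu$ is the invariant probability measure with $\mu(D>0)=1$. It exists exactly when $I<\infty$.

**Theorem 3.3 (The optimal uniform rate).** Let $d\ge2$ and $\varepsilon\ge0$. For all $z$ and $n\ge1$,

$$\|P^n(z,\cdot)-\mu\|\le CV(z)\big(e^{-cD(w)n}+n^{1-d}\big).$$

If also $\|\nabla\pi_1\|_{L^1}\le\Gamma$, then $\|P^n(z,\cdot)-\mu\|\ge c\,\Gamma^{-d}n^{1-d}$ whenever $1/D(w)\le n\le c/\varepsilon$.

**Proof.** For the upper bound we may assume that $D(w)>0$ and that $n$ exceeds a large constant. Couple copies started from $z$ and $\mu$ by Lemma A.8, with $\theta=n^{-3/4}$. Put $k=N\lfloor n/(9N)\rfloor\ge n/10$.

A *deep stay* is a maximal interval of nonnegative times on which the offset is constant and $D<\theta$. Call a copy *regular* if at most one deep stay begins in $[1,n]$, and each deep stay beginning in $[0,n]$ contains at most $k$ times. We bound the probability of each way in which regularity can fail.

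By (1) and (9), two deep stays begin in $[1,n]$ with probability at most $(Cn\theta^d)^2\le Cn^{1-d}$. By (1), (9) and Lemma A.4, the probability that a deep stay of more than $j$ times begins at a given time $i\ge1$ is at most

$$C\,\mathbb EV(Z_i)\,e^{-cj}+C\int_{D<\theta}e^{-cD(v)j}\,dv\le C\,\mathbb EV(Z_i)\,j^{-d}.\tag{5}$$

Summing over $i\le n$ with $j=k$ gives $CV(z)n^{1-d}$. For the copy started at $z$, the initial stay is too long with probability at most $CV(z)e^{-cD(w)n}$, by Lemma A.4. Extend the stationary copy to negative times. Its stay containing time $0$ began at a finite time, since $\mathbb P_\mu(\tau=\infty)=0$. By (5) and stationarity, this stay violates regularity with probability at most $C\sum_{j\ge k}j^{-d}\le Cn^{1-d}$.

Divide $[0,9k)$ into nine windows of length $k$. The deep stays of a regular copy meet at most four windows. If both copies are regular, some window therefore meets no deep stay of either. For each window, Lemma A.8 bounds the probability that this happens and the copies still differ at its end by $CV(z)e^{-cn^{1/4}}$. The upper bound follows.

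For the lower bound, let $E=\{v:D(v)<c_1/n\}$, with $c_1$ a small constant. Then $w\notin E$, so (1) gives $\mathbb P_z(W_n\in E)\le2\|q\|_\infty n|E|$. Lemma A.6 gives $\mu(W\in E)\ge(c/c_1)n|E|$. For small $c_1$, the difference is at least $n|E|$. If $\varepsilon\le c_1/(2n)$, then by (4) the set $E$ contains an open ball of radius $c_1/(\Gamma n)$. ∎

**Theorem 3.4 (Level variance).** Let $Q_j\in L^2(\pi_j)$, and let $\operatorname{Var}_R$ denote variance under the uniform law on $B_R$. Then

$$\operatorname{Var}_\mu\big[Q_1(X)-Q_2(Y)\big]\ge\frac{c_R}{I}\big(\operatorname{Var}_RQ_1+\operatorname{Var}_RQ_2\big),$$

where $c_R>0$ depends also on $R$. The order $1/I$ is attained: if $Q_1$ is $1$-Lipschitz, $|Q_1|\le1$ and $Q_2=Q_1(\cdot-w_*)$, then the variance is at most $C/I$.

**Proof.** By Lemmas A.1 and A.6, $\mu=\mu P^4$ dominates $c_R/I$ times the uniform law on $B_R^2$. Under that law the two coordinates are independent. The lower bound follows from $\operatorname{Var}_\mu f=\inf_t\mu((f-t)^2)$. For the upper bound, (9) gives $(Q_1(x)-Q_2(y))^2\le CD(w)$, and $\mu(D)\le C/I$ by Lemma A.6. ∎

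**Remark 2.** Consider a hierarchy with common $\Sigma,\gamma,\Lambda$ and with every $\varepsilon_\ell>0$. Suppose that $Q_\ell$ converges in $L^2_{\rm loc}$ to a nonconstant function. For $d\ge2$, the level variances are eventually bounded away from zero. For $d=1$, they are eventually at least a constant times $1/\ell$ if $\log(1/\varepsilon_\ell)=O(\ell)$. In either case, the geometric variance decay assumed in the complexity theorem of [1] fails for baseline SYNCE.

### 3.4. Convergence analysis and comparison

*The earlier SYNCE bound.* The irreducibility lemma in [1] asserts that one step reaches every set of positive Lebesgue measure. However, $P(z,\cdot)$ is carried by three $d$-dimensional affine subspaces of $\mathbb R^{2d}$. Mixing requires splits, which occur at a frequency of order $D(w)$. The insensitivity to overlap emphasized in [1] does survive, since $\varepsilon$ is unchanged when either target is moved. The rate is governed by the difference in the targets' shapes.

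*Independent proposal coupling.* The bound of [3], as summarized in [1], gives $1-\rho$ of order at least $1-\|\pi_1-\pi_2\|$. It improves as the levels converge, whereas the geometric rate of SYNCE degenerates.

*Adaptation.* Once adaptation is frozen, SYNCE-A in [1] uses increments $A_1\eta$ and $A_2\eta$ with invertible matrices $A_j$. All our results apply to $(A_1^{-1}X_n,A_2^{-1}Y_n)$. Two Gaussian targets with exactly learned covariances and equal scale factors give the exceptional case $\varepsilon=0$.

## 4. Examples

We apply the results to the two Gaussian families of [1]. For fixed $d$ and proposal, the spectral gap of random walk Metropolis is bounded below in terms of the strong convexity and smoothness constants of the potential [16]. Assumption 3.1 therefore holds uniformly along both families.

### 4.1. Shifting Gaussian

The targets $\mathcal N(2^{2-\ell},1)$ satisfy the hypotheses of [1, Theorem 4.1] and have $\varepsilon=0$. By Theorem 3.2, the invariant measure is unique, but the distance to it remains $1$ from almost every starting point. For $\mathcal N(0,\mathrm{Id})$ and $\mathcal N(a,\mathrm{Id})$ with $d\ge2$, uniqueness also fails.

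### 4.2. Rotating-shifting Gaussian

Here $d=2$, and $\pi_\ell$ is Gaussian with variances $2,1$ and covariance $2^{-\ell}$. Aligning the means and applying Pinsker's inequality gives $\varepsilon_\ell\le C2^{-\ell}$. Comparing the moduli of the characteristic functions at $(1,1)$ gives $\varepsilon_\ell\ge c2^{-\ell}$.

Thus $1-\rho_*$ has exact order $2^{-\ell}$, although the marginal constants are uniform. A geometric rate depending only on those constants is impossible even when translates are excluded. By Theorem 3.4, the stationary correlation of the first coordinates stays bounded away from $1$. This accounts for the plateau observed in [1, Section 5.2.1].

## 5. Conclusions

The long-run behavior of SYNCE is controlled by the distance $\varepsilon$ between the targets modulo translation. Its positivity characterizes ergodicity, and its size determines the geometric rate. Baseline SYNCE does not give geometric decay of the level variances, which supports the use of resynchronization at fine levels in [1]. Our results do not cover the resynchronized kernel, and we have not tracked the dependence of $c$ and $C$ on the dimension.

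## Appendix A. Lemmas for the proofs of Theorems 3.1–3.4

Lemmas A.1 and A.2(a) use only (H1). Let $T(R)\downarrow0$ be an upper bound for $\pi_j(B_R^c)$, $j=1,2$. Under (H2), Lemma 3.1 allows $T(R)=Ce^{-cR}$.

**Lemma A.1 (Minorization).** For $R,\delta>0$ there is $c>0$, depending only on $R,\delta,d,\Sigma,\Lambda,T$, such that

$$P^4(z,dz')\ge c\,\mathbf 1\{z'\in B_R^2\}\,dz'\qquad\text{for all }z\in B_R^2\text{ with }D(w)\ge\delta.$$

**Proof.** *Two steps.* We first show that for every $M$ and $z,z'\in B_M^2$,

$$P^2(z,dz')\ge c_M\big[\pi_1(x')\pi_2(y')-\pi_1(y'-w)\pi_2(x'+w)\big]^+dz'.\tag{6}$$

Put $u=y'-w$, $r_1=\pi_1(x')/\pi_1(u)$ and $r_2=\pi_2(x'+w)/\pi_2(y')$. There are two disjoint routes to $z'$:

- Both chains accept a move to $(u,y')$. Then $X$ alone accepts the increment $x'-u$, with probability $(1\wedge r_1-1\wedge r_2)^+$.
- Both chains accept a move to $(x',x'+w)$. Then $Y$ alone accepts the increment $u-x'$, with probability $(1\wedge r_2^{-1}-1\wedge r_1^{-1})^+$.

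On each route, the map from the two increments to $z'$ has unit Jacobian. The proposal densities and the joint acceptance probability are bounded below. The two listed probabilities sum to $(\phi(r_1)-\phi(r_2))^+$, where $\phi(r)=1\wedge r-1\wedge r^{-1}$. Since $\phi'(r)=1\wedge r^{-2}$, this sum is at least $c_M(r_1-r_2)^+$. This proves (6).

*Four steps.* Write $\tilde\pi=\pi_2(\cdot+w)$ and $h=\pi_1/\tilde\pi$. Choose $R_1$ with $T(R_1-2R)\le\delta/2$, so that $\int_{B_{R_1}}(h-1)^\pm\tilde\pi\ge\delta/2$. The sets

$$E_\pm=\{x\in B_{R_1}:\pm(h(x)-1)\ge\delta/4\}$$

carry at least $\delta/4$ of these integrals. Hence $|E_\pm|\ge a:=\delta e^{-\Lambda(R_1+2R)}/4$.

Fix $z'\in B_R^2$. Call an offset $v$ *bad* if $|v|>L$ and $\pi_1(y'-v)\pi_2(x'+v)>\frac12\pi_1(x')\pi_2(y')$. By the Cauchy–Schwarz inequality,

$$\int_{|v|>L}\sqrt{\pi_1(y'-v)\pi_2(x'+v)}\,dv\le T(L-R).$$

The bad offsets thus have measure at most $\sqrt2e^{\Lambda(R)}T(L-R)$. Choose $L$ so that this is at most $a/2$.

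Let $F$ be a unit ball whose center has norm $L+R_1+2R+2$. Consider intermediate states $z''=(s,t+w)$ for which either

$$t\in F,\ h(t)\le1,\ s\in E_+\qquad\text{or}\qquad s\in F,\ h(s)>1,\ t\in E_-.$$

Their offsets $v=w+t-s$ satisfy $|v|>L$. Fixing the coordinate in $F$ and applying Fubini's theorem shows that those with $v$ not bad have measure at least $a|F|/2$. For these states, the bracket in (6) for $z\to z''$ equals $\tilde\pi(s)\tilde\pi(t)(h(s)-h(t))\ge c$. The bracket for $z''\to z'$ is at least $\frac12\pi_1(x')\pi_2(y')$. Integrating over $z''$ completes the proof. ∎

Let $\mathbb P^w$ be the law of the chain with $X_0\sim\pi_1$ and $Y_0=X_0+w$. Put

$$s_w(x,\eta)=|\alpha_1(x,\eta)-\alpha_2(x+w,\eta)|,\qquad \kappa=\mathbb P^w(\tau=1)=\iint\pi_1(x)q(\eta)s_w(x,\eta)\,dx\,d\eta.$$

Let $\mathcal E_n$ be the event that $(\eta_n,U_n)$ would cause a split at the state $(X_{n-1},X_{n-1}+w)$. Then $\tau$ is the first $n$ for which $\mathcal E_n$ occurs. Under $\mathbb P^w$, these events form a stationary sequence with common probability $\kappa$.

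**Lemma A.2 (Frequency of splits).** Write $D=D(w)$.

(a) For every $\eta$, $\int\pi_1(x)s_w(x,\eta)\,dx\le4D$, so that $\kappa\le4D$. For every $z$ with offset $w$, $\liminf_n\mathbb P_z(\tau>n)^{1/n}\ge1-8D$.

(b) Assume (H2) and $D>0$. Then

$$\mathbb P^w(\mathcal E_i\cap\mathcal E_k)\le\kappa^2+\kappa(1-\gamma)^{k-i-1}\qquad(i<k),\tag{7}$$

$$\mathbb P^w(\tau\le\lceil1/D\rceil)\ge\frac{\gamma^2}4,\qquad \mathbb P^w(\tau=m)\ge\frac{\gamma^2D}{16}\quad\text{for }1\le m\le\frac{\gamma^2}{32D}.\tag{8}$$

**Proof.** Again write $\tilde\pi=\pi_2(\cdot+w)$ and $h=\pi_1/\tilde\pi$.

(a) For positive $p,p',r,r'$,

$$|p\wedge p'-p\wedge(pr'/r)|\le|p'-r'|+|p-r|.$$

To see this, insert $p\wedge r'$ and treat the cases $r'\ge r$ and $r'<r$ separately. Take $p,p'$ and $r,r'$ to be the values of $\pi_1$ and $\tilde\pi$ at $x,x+\eta$. Integration in $x$ gives the first claim.

For the second claim, assume $8D<1$. The kernel of $X$ killed at a split has the form $g(x,x')P_1(x,dx')$, with $0\le g\le1$. Replacing $g$ by $g(x,x')\wedge g(x',x)$ gives a smaller kernel $\mathcal S$ that is self-adjoint on $L^2(\pi_1)$. By reversibility, $\langle1,\mathcal S1\rangle\ge1-2\kappa$. Take $f=\mathbf 1_{B_R}$, with $R$ large. For even $n$, Jensen's inequality for the spectral measure gives

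$$\mathbb P^w(X_0\in B_R,\ \tau>n)\ge\langle f,\mathcal S^nf\rangle\ge\pi_1(B_R)\big(1-8D-2\pi_1(B_R^c)\big)^n.$$

From any $z$, the law of $X_1$ on the event of joint acceptance dominates a positive multiple of $\pi_1|_{B_R}$. Take $n$th roots, and then let $R\to\infty$.

(b) The functions $\mathbb P^w(\mathcal E_i\mid X_i=\cdot)$ and $\mathbb P^w(\mathcal E_k\mid X_{k-1}=\cdot)$ take values in $[0,1]$ and have mean $\kappa$. Their squared $L^2$ norms are thus at most $\kappa$. The Markov property and (H2) give (7).

Let $\Delta(x,x')=\alpha_2(x+w,x'-x)-\alpha_1(x,x'-x)$. Detailed balance for the two kernels gives

$$\big(\tilde\pi(x)\wedge\tilde\pi(x')\big)\big(h(x)-h(x')\big)=\pi_1(x)\Delta(x,x')-\pi_1(x')\Delta(x',x).$$

Apply (3) for $\tilde\pi$ to the sets $\{h>t\}$ and integrate in $t$. Together with this identity, we obtain

$$\kappa\ge\frac12\iint q(x'-x)\big(\tilde\pi(x)\wedge\tilde\pi(x')\big)|h(x)-h(x')|\ge\frac\gamma2\iint\tilde\pi(x)\tilde\pi(x')|h(x)-h(x')|\ge\gamma D.$$

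Let $N=\lceil1/D\rceil\le2/D$. The number of events $\mathcal E_1,\dots,\mathcal E_N$ that occur has mean $N\kappa\ge\gamma$. By (7), its second moment is at most $N\kappa(1+2/\gamma)+(N\kappa)^2$. Hence

$$\mathbb P^w(\tau\le N)\ge\frac{N\kappa}{1+2/\gamma+N\kappa}\ge\frac{\gamma^2}4.$$

By stationarity, $\mathbb P^w(\tau=m)$ is nonincreasing in $m$, and it is at most $4D$. Therefore $\gamma^2/4\le4Dm+N\,\mathbb P^w(\tau=m)$, which gives (8). ∎

We assume (H2) from now on and record three elementary facts.

*Shape of $D$.* The function $v\mapsto\|\pi_2-\pi_2(\cdot+v)\|$ is subadditive. By the tail bound, it is at least $1/2$ for $|v|\ge C$, so it is at least $c(1\wedge|v|)$ everywhere. At $v=w-w_*$ it is at most $2D(w)$. Hence

$$D(w)\ge c\,(1\wedge|w-w_*|),\qquad |\{w:D(w)<\theta\}|\le C\theta^d\quad(\theta\le c).\tag{9}$$

Also $|w_*|\le C$, because $1-D(0)\ge c$ and $1-D(w)\le2T(|w|/2)$.

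*Drift.* The set $K=\{V\le8b\}$ satisfies $B^2\subset K\subset B_C^2$. By (2), $PV\le e^{-c_0}V$ off $K$ for a constant $c_0>0$. Writing $\sigma_K$ for the hitting time of $K$, we have

$$P\log V\le\log V-c_0\ \text{ off }K,\qquad \mathbb P_z(\sigma_K>n)\le V(z)e^{-c_0n}.\tag{10}$$

*Holding.* For $z\in K$, the increments with $\pi_1(x+\eta)>\pi_1(x)/2$ or $\pi_2(y+\eta)>\pi_2(y)/2$ have Lebesgue measure at most $C$. Their complement has Gaussian measure at least $c$. Thus

$$P(z,\{z\})\ge c\qquad(z\in K).\tag{11}$$

The next lemma is a form of the weighted contraction argument of Hairer and Mattingly [15].

**Lemma A.3 (Contraction).** Let $\mathcal S$ be a sub-Markov kernel, $v\ge0$ a function and $a\in(0,1]$. Suppose that $\mathcal Sv\le v/4+2b$, and that $\mathcal S1\le1-a$ on $\{v\le8b\}$. Then $\mathcal S^j1\le(1+v)(1-a/3)^j$.

**Proof.** Let $t=a/(4b)$ and $\Psi=1+tv$. If $v\le8b$, then $\mathcal S\Psi\le1-a/2+tv/4\le(1-a/2)\Psi$. Otherwise $tv\ge2a$, and $\mathcal S\Psi\le1+tv/2\le(1-a/3)\Psi$. Now iterate. ∎

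**Lemma A.4 (The first split).** Suppose $D=D(w)>0$. Then

$$\mathbb P_z(\tau>n)\le CV(z)e^{-cn}+Ce^{-cDn}.$$

If $z\in K$, then $\mathbb E_z\tau\le C/D$, and $W_\tau$ has a density bounded by $C$.

**Proof.** Choose $R$ with $T(R)\le\gamma^2/8$. Choose $N\le C/D$ with $N>\lceil1/D\rceil$ and $\lambda^N\le1/4$. From $z\in K$, the law of $X_1$ on joint acceptance dominates $c\,\pi_1|_{B_R}$. By (8), $\mathbb P_z(\tau\le N)\ge a$ for a constant $a>0$.

Apply Lemma A.3 with $v=V$ to the $N$-step kernel killed at $\tau$, on the states with offset $w$. This gives $\mathbb P_z(\tau>n)\le Ce^{-cDn}$ on $K$, and hence the bound on $\mathbb E_z\tau$. The general tail bound follows from (10).

For $0\le f\le1$, let $H<\infty$ be the supremum of $\mathbb E_z\sum_{n<\tau}f(X_n)$ over $z\in K$ with offset $w$. Divide the sum at time $N$ and at the next visit to $K$. Lemma 3.1 bounds the first part by $N\pi_1(f)+C$. Estimates (2) and (10) bound the second by $C$. The third is at most $(1-a)H$. Therefore $H\le C(1+\pi_1(f)/D)$.

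The density of $W_\tau$ at $w+\eta$ is at most

$$q(\eta)\,\mathbb E_z\sum_{n<\tau}\big[s_w(X_n,\eta)+s_w(X_n,-\eta)\big].$$

This is at most $C$, by the bound on $H$ and Lemma A.2(a). ∎

For $1\le n\le\infty$, put $I_n=\int_{|v-w_*|\le1}(n\wedge D(v)^{-1})\,dv$. Then $I_\infty=I$, and (9) gives $|B|\le I_n\le C\log(2n)$.

**Lemma A.5 (Return times).** There is a constant $\delta>0$ with the following properties. Let $A=\{z\in K:D(w)\ge\delta\}$, $\sigma=\inf\{n\ge0:Z_n\in A\}$ and $\sigma^+=\inf\{n\ge1:Z_n\in A\}$. Then $|A|\ge c$. If $D(w)>0$, then $\sigma<\infty$ almost surely and

$$\mathbb E_z[\sigma\wedge n]\le CI_n\log\frac{V(z)}{D(w)}+\frac C{D(w)}.\tag{12}$$

For $z\in A$, we have $\mathbb E_z\sigma^+\le CI$ and $\mathbb E_z\sum_{n<\sigma^+}D(W_n)\le C$.

**Proof.** Take $\delta\le1/e$ so small that the set of offsets $\{D<\delta\}$ lies within distance $1$ of $w_*$ and has measure at most $|B|/2$. Then $|A|\ge|B|^2/2$. Put $G=\mathbf 1\{D<\delta\}\log(1/D)$. By (9), $\int G\to0$ as $\delta\to0$, at a rate depending only on the constants. By (1), $D(W_n)$ remains positive almost surely.

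Cut the path before $\sigma$ into *moves*. From a state outside $K$, a *short move* is one step. From a state in $K\setminus A$, a *long move* runs until the next split. A long move cannot visit $A$ before it ends. By (1) and Lemma A.4, the final offset of either kind of move, on the event that it ends in a split, has density at most a constant $C_1$.

The process $V(Z_n)-bn$ is a supermartingale. For a long move started at $z$, this gives

$$\mathbb E_z\log V(Z_\tau)\le\log(8b+b\,\mathbb E_z\tau)\le C_2G(w).$$

Neither $C_1$ nor $C_2$ depends on $\delta$. Let $\Phi=\log V+(C_2+1)G$. By (10), and because $G\ge1$ at the start of a long move, the conditional mean change of $\Phi$ over any move is at most

$$-(c_0\wedge1)+(C_2+1)C_1\int G.$$

Fix $\delta$ so that this is at most $-(c_0\wedge1)/2$. Since $\Phi\ge0$, the number $M$ of moves satisfies $\mathbb E_zM\le C\Phi(z)$. In particular, $\sigma<\infty$ almost surely.

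The length of a long move at offset $v$, truncated at $n$, has conditional mean at most $C(n\wedge D(v)^{-1})$. At most one long move uses the initial offset. Each of the others uses an offset created by a split at the end of an earlier move, and distinct long moves correspond to distinct splits. Hence

$$\mathbb E_z[\sigma\wedge n]\le\mathbb E_zM+C/D(w)+CC_1I_n\,\mathbb E_zM,$$

which gives (12). Each move contributes at most $C$, in conditional mean, to $\sum_{n<\sigma}D(W_n)$. This sum therefore has mean at most $C\Phi(z)$.

For $z\in A$, (1) and (2) give $\mathbb E_z\log(V/D)(Z_1)\le C$ and $\mathbb E_z[1/D(W_1)]\le CI$. The last two assertions follow by conditioning on $Z_1$. ∎

**Lemma A.6 (Stationary mass).** Let $\mu$ be an invariant probability measure with $\mu(D>0)=1$. Then $I<\infty$, $c/I\le\mu(A)\le C/I$ and $\mu(D)\le C/I$. For every Borel set of offsets $E\subset\{D<\delta\}$,

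$$\mu(W\in E)\ge c\,\mu(A)\int_E\frac{dv}{D(v)}.\tag{13}$$

**Proof.** Lemma A.5 and (F4) give $\mu(A)>0$, $1\le CI\mu(A)$ and $\mu(D)\le C\mu(A)$.

For the two-sided stationary chain and $j\ge0$, consider the event

$$\{Z_{-4j-4}\in A,\quad X_{-4j}\in B,\quad W_{-4j}\in E,\quad\text{no split at times }-4j+1,\dots,0\}.$$

These events imply $W_0\in E$. They are disjoint, since no state of $A$ has its offset in $E$. By Lemma A.1, the bound $|w_*|\le C$ and Lemma A.2(a), the $j$th event has probability at least

$$c\,\mu(A)\int_E\mathbb P^v(X_0\in B,\ \tau>4j)\,dv\ge c\,\mu(A)\int_E\big(\pi_1(B)-16jD(v)\big)^+dv.$$

Summing over $j$ gives (13). Take $E=\{D<\delta\}$ and use $I\le|B|/\delta+\int_ED^{-1}$ to obtain $I\mu(A)\le C$. The remaining claims follow. ∎

The targets may differ only far in their tails. The next lemma gives a lower bound on the law of $\sigma$ that covers this case as well.

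**Lemma A.7 (Entrance times).** There is a constant $\delta_1\in(0,\delta)$ such that, if $z\in K$ and $0<D=D(w)\le\delta_1$, then

$$\mathbb P_z(\sigma=n)\ge cD\qquad\text{for all integers }n\text{ with }\log^3(1/D)\le n\le D^{-1/3},$$

and this range of integers is nonempty.

**Proof.** Throughout, $D$ is sufficiently small. Put $m=\lceil\log^2(1/D)\rceil$ and $\beta=\mathbb P^w(\tau=m,\ Z_m\in\cdot)$. By (8), $\beta$ has mass at least $\gamma^2D/16$. We claim that, for $0\le f\le1$ and $2m\le k\le D^{-1/3}$,

$$\mathbb E^w[f(Z_k);\ X_0\in B,\ \tau=k]\ge\pi_1(B)\beta(f)-CD^{5/3}.\tag{14}$$

Let $\tilde Z_k$ be the result of one SYNCE step from $(X_{k-1},X_{k-1}+w)$ using $(\eta_k,U_k)$. Let $\xi$ equal $f(\tilde Z_k)$ on $\mathcal E_k\setminus\bigcup_{k-m<i<k}\mathcal E_i$, and zero elsewhere. Then $\xi$ depends only on $X_{k-m}$ and the later random inputs, and its mean is $\beta(f)$. By (H2),

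$$\mathbb E^w[\xi;\ X_0\in B]\ge\pi_1(B)\beta(f)-(1-\gamma)^m.$$

Moreover, $\xi=f(Z_k)\mathbf 1\{\tau=k\}$ outside $\bigcup_{i\le k-m}(\mathcal E_i\cap\mathcal E_k)$. By (7), this union has probability at most $k(16D^2+(1-\gamma)^{m-1})$. Since $(1-\gamma)^{m-1}\le CD^2$, (14) follows.

Apply (14) with $k=2m$ and $f=\mathbf 1\{V>D^{-2}\}$. On $\{X_0\in B\}$ we have $V(Z_0)\le C$, so (2) and Markov's inequality give $\beta(V>D^{-2})\le CD^{5/3}$. By Lemma A.2(a) and (9), the states whose offset $v$ has $D(v)<\delta_2$ have $\beta$-mass at most $CD\delta_2^d$. For a small constant $\delta_2$, the set

$$\mathcal G=\{z':V(z')\le D^{-2},\ D(w')\ge\delta_2\}$$

therefore has $\beta(\mathcal G)\ge cD$. For $z'\in\mathcal G$, (12) gives $\mathbb E_{z'}[\sigma\wedge m]\le C\log(2m)\log(1/D)\le m/2$. Hence $\mathbb P_{z'}(\sigma<m)\ge1/2$.

Now let $3m\le n\le D^{-1/3}$. The chain cannot enter $A$ before $\tau$. Sum (14) over $0\le t<m$, with $k=n-t$ and $f(z')=\mathbb P_{z'}(\sigma=t)$. This gives

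$$\mathbb P^w(X_0\in B,\ \sigma=n)\ge cD-CmD^{5/3}\ge cD.$$

A first joint acceptance from $z$ now yields $\mathbb P_z(\sigma=n+1)\ge cD$. Since $3m+1\le\log^3(1/D)$, the proof is complete. ∎

**Lemma A.8 (Coupling two copies).** There is a constant $\theta_0\in(0,\delta)$ with the following property. Let $0<\theta\le\theta_0$ and $N=2\lceil\log^3(1/\theta)\rceil+4$. Two copies $Z,Z'$ of the chain, with any initial laws, can be coupled so that equality at one multiple of $N$ persists at later multiples. Moreover, for multiples $s\le t$ of $N$,

$$\mathbb P\big(Z_t\ne Z'_t,\ \ D(W_i)\wedge D(W'_i)\ge\theta\text{ for }s\le i<t\big)\le\mathbb E\big[1+V(Z_s)+V(Z'_s)\big]e^{-c\theta(t-s)}.$$

**Proof.** Write $N=2n_0+4$. Let $\nu$ be the uniform law on $B^2$, so that $P^4(z,\cdot)\ge c\nu$ on $A$ by Lemma A.1. Put

$$\nu_\theta=\frac1{n_0}\sum_{n=n_0+1}^{2n_0}\nu P^{2n_0-n}.$$

We show that, for small $\theta$,

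$$P^N(z,\cdot)\ge cN\theta\,\nu_\theta\qquad\text{whenever }z\in K\text{ and }D(w)\ge\theta.\tag{15}$$

*Case 1: $D(w)\le N^{-3}$.* Lemma A.7 gives $\mathbb P_z(\sigma=n)\ge c\theta$ for $n_0<n\le2n_0$. Decomposing according to $\sigma$ gives (15).

*Case 2: $D(w)>N^{-3}$.* Put $k=\lceil\log^3(N^3)\rceil$, and consider any $z'\in K$ with $D(w')\ge N^{-3}$. Then $\mathbb P_{z'}(\sigma\le k)\ge cN^{-3}$. This follows from Lemma A.7 if $D(w')\le\delta_1$, and from Lemma A.1 and $|A|\ge c$ otherwise. By (11), $P^k(z',A)\ge cN^{-3}e^{-Ck}$.

Let $n_0<n\le2n_0$. For small $\theta$, (2) gives $\mathbb P_z(Z_{n-k}\notin K)\le1/4$. Also, (1) and (9) give $\mathbb P_z(D(W_{n-k})<N^{-3})\le CN^{1-3d}\le1/4$. Therefore

$$P^n(z,A)\ge cN^{-3}e^{-Ck}\ge N\theta,$$

where the last inequality holds for small $\theta$ because $k=O((\log\log(1/\theta))^3)$. It follows that $P^N(z,\cdot)\ge cN\theta\,\nu P^{2n_0-n}$ for each such $n$. Averaging over $n$ gives (15).

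Now couple the two $P^N$ chains, keeping them together once they agree. Whenever both lie in $K\cap\{D\ge\theta\}$, use (15) to merge them with probability at least $a=cN\theta$. Let $\mathcal S$ be the resulting kernel on pairs, killed if either starting state has $D<\theta$ or if the two new states agree. We may assume $\lambda^N\le1/4$. Lemma A.3 then applies with $v(z,z')=V(z)+V(z')$, and gives

$$\mathcal S^j1\le(1+v)e^{-c\theta Nj}.$$

Finally, fill in the intermediate steps of each copy from their conditional law given the endpoints. Each copy is then a SYNCE chain, and the stated bound follows with $j=(t-s)/N$. ∎
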